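\documentclass[12pt, a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\imp}{\operatorname{imp}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\ii}{\mathrm i}

\begin{document}
\title{Few Outcomes, Few Randomisers:\\ Approximate Purification without Anonymity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an $n$-player $k$-action game in which each payoff lies in $[0,1]$ and depends on the player's own action and on a common outcome that takes $M$ values. The outcome may be any function, deterministic or random, of the action profile. We prove that the game has a well-supported $\epsilon$-Nash equilibrium in which only $\mathcal O(\epsilon^{-4}\log M\log (nk))$ players randomise. For fixed $\epsilon\leq 1/10$, $k\leq n$ and $3\leq M\leq 2^{\sqrt n}$, the order $\log M\log n$ is optimal. The upper bound holds with the Shannon capacity of the outcome (taken to be at least $1$) in place of $\log M$. For fixed $k$, the regret and the expected fraction of players who depart from a pure profile can both be made to vanish, in all such games, if and only if $\log M=o(n)$. The best rate is then $(\log M/n)^{1/3}$, up to a logarithmic factor. The main tool is a fixed point theorem proved with Morse theory.
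\end{abstract}

\section{Introduction}
The number of players who have to randomise measures how far a game is from having a pure equilibrium. We study this number, for approximate equilibria, in games where the players affect one another only through a common outcome. Theorems~\ref{thm:main} and~\ref{thm:lower} determine its worst-case order over a wide range of parameters.

Anonymous games with a continuum of players have pure equilibria (Schmeidler~\cite{schmeidler}). The usual finite versions of this theorem assume a small Lipschitz constant, so that no player has much influence on the payoff of another \cite{rashid,kalai,dp,as}. For anonymous games a little noise can replace that assumption \cite{gt,cds}. Peretz, Schreiber and Schulte-Geers~\cite{pss} found the sharp Lipschitz constant of an anonymous game in which everybody trembles with probability $\delta$. They deduced that, with $n$ players and $k$ actions, there is an $\epsilon$-Nash equilibrium in such perturbed pure strategies with $\epsilon,\delta=\mathcal O(kn^{-1/3})$. Their proof couples two vectors of action counts, so it is tied to anonymity. Is anonymity the reason why large games have nearly pure equilibria? And how much randomisation is really needed?

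Think of an election with $M$ candidates. Each voter has her own preferences and her own cost for each ballot. The rule may involve weights, districts and vetoes. This game is not anonymous, and its Lipschitz constant may stay large after perturbation. We show that it nevertheless has, for fixed $\epsilon$ and $k$, an $\epsilon$-Nash equilibrium in which all but $\mathcal O(\log M\log n)$ voters play pure strategies. What matters is that the outcome carries little information about the actions. Anonymity is one way of ensuring this.

One might try to start from a mixed equilibrium and make most players pure while preserving the distribution of the outcome. This fails already with three outcomes. Let the outcome report whether the turnout is below $n/2-\sqrt n$, above $n/2+\sqrt n$, or in between. If everybody tosses a fair coin, both extremes have probability bounded away from zero. By Chebyshev's inequality, no profile with $o(n)$ randomisers has this property.

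We therefore construct an equilibrium directly. Each player receives a forecast of the payoff of each of her actions. The forecasts of different actions are taken from disjoint grids, so a player who follows them is never indifferent. A player overrules a forecast only when it is inaccurate. This can happen when the action is pivotal for the outcome, but an information bound shows that pivotal actions are rarely played. The difficulty is that the forecasts must agree with the play that they induce, and fixed point theorems do not respect grids. Proposition~\ref{prop:fixed} shows that there are approximately self-confirming forecasts of which only a few lie off their grids. The product of the two logarithms arises there as a bound on a Morse index.

The same construction shows that the exponent $1/3$ of \cite{pss} persists without anonymity, if the probability of trembling is averaged over the players and logarithmic factors are ignored. The exponent is optimal, even for anonymous games (Corollary~\ref{cor:rate}). We also show that, in the purification theorem of Azrieli and Shmaya~\cite{as} for Lipschitz games, $\sqrt n$ can be replaced by $\sqrt{\log M}$, for fixed $\epsilon$ and up to a logarithmic factor (Theorem~\ref{thm:lipschitz}).

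Games with a common outcome were studied by Kearns and Mansour~\cite{km} and by Cummings et al.~\cite{ckrw}, under the assumptions that each player has little influence on the outcome and that utilities are Lipschitz in it. For two-action anonymous games, Daskalakis~\cite{daskalakis} found an $\epsilon$-Nash equilibrium in which either $\mathcal O(\epsilon^{-3})$ players randomise or all randomisers use the same strategy. We borrow several ideas. That few independent players can be pivotal is due to Al-Najjar and Smorodinsky~\cite{ans}. Our sampling step is that of Babichenko, Barman and Peretz~\cite{bbp}. Deducing the vanishing of homology from a bound on a Hessian goes back to Andreotti and Frankel~\cite{af}, and our use of this vanishing is in the spirit of topological Helly theorems \cite{kalai-meshulam}. Products of logarithms also appear in Zhang's work on list replicability~\cite{zhang}, which treats the related problem of mapping a convex hull into a low-dimensional skeleton of a cubical grid. We do not use its results.

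\section{Definitions and results}
Throughout, $n,k\geq2$, logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants whose values may change between statements.

\subsection{Nearly pure equilibria}
A game is a function $g\colon[k]^n\to[0,1]^n$, extended multilinearly to mixed profiles $x\in\Delta([k])^n$. A profile $x$ is an \emph{$\epsilon$-Nash equilibrium} if $g_i(x)\geq g_i(b,x_{-i})-\epsilon$ for all $i$ and $b$. It is a \emph{well-supported} one if $g_i(b',x_{-i})\geq g_i(b,x_{-i})-\epsilon$ for all $i$, $b$ and $b'$ with $x_i(b')>0$. The number of \emph{randomisers} and the \emph{impurity} of $x$ are
\[
\ran(x)=\left|\{i: \max_b x_i(b)<1\}\right|,\qquad \imp(x)=\sum_{i=1}^n\left(1-\max_b x_i(b)\right).
\]
The impurity is the expected number of players who depart from the most likely pure profile. A $\delta$-perturbed pure profile in the sense of \cite{pss} has impurity at most $\delta n$.

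\subsection{Outcomes and capacity}
A \emph{representation} of $g$ consists of a finite set $\Omega$, an outcome rule $\pi\colon[k]^n\to\Delta(\Omega)$, and utilities $u_i\colon[k]\times\Omega\to[0,1]$, such that
\[
g_i(a)=E_{\omega\sim\pi(a)}\left[u_i(a_i,\omega)\right].
\]
We say that $g$ \emph{has $M$ outcomes} if it has a representation with $|\Omega|\leq M$. Every game has $k^n$ outcomes, and every anonymous game has $(n+1)^{k-1}$ outcomes. An auction in which payoffs depend on one's own bid, the identity of the winner, and one of $p$ possible prices has $np$ outcomes.

Let $D(\cdot\|\cdot)$ denote relative entropy. We say that $g$ has \emph{capacity at most $m$} if, for some representation and some $\rho\in\Delta(\Omega)$,
\[
D(\pi(a)\|\rho)\leq m\quad\text{for every }a\in[k]^n.
\]
For a given $\pi$, the least such $m$ is the Shannon capacity of the channel $\pi$. Discarding outcomes that $\rho$ does not charge, we may assume that $\rho$ has full support. Taking $\rho$ uniform shows that a game with $M$ outcomes has capacity at most $\log M$.

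\subsection{Our results}
\begin{thm}\label{thm:main}
Let $m\geq1$ and $\epsilon\in(0,1)$. Every $n$-player $k$-action game of capacity at most $m$ has a well-supported $\epsilon$-Nash equilibrium $x$ with
\[
\ran(x)\leq C\epsilon^{-4}\,m\log(nk).
\]
\end{thm}

For the impurity we have a better bound.

\begin{thm}\label{thm:impurity}
Let $m\geq1$ and $\epsilon\in(0,1)$. Every $n$-player $k$-action game of capacity at most $m$ has a well-supported $\epsilon$-Nash equilibrium $x$ with
\[
\imp(x)\leq C\epsilon^{-2}\,m\log\left(e+\frac{nk}{m}\right).
\]
\end{thm}

The lower bounds apply to all approximate equilibria, well-supported or not.

\begin{thm}\label{thm:lower}
Let $3\leq M\leq 2^n$.
\begin{enumerate}[(a)]
\item There is an $n$-player two-action game with $M$ outcomes and a deterministic outcome rule in which every $\frac1{10}$-Nash equilibrium $x$ has
\[
\ran(x)\geq c\log M\,\log\left(e+\frac n{\log M}\right).
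\]
\item If $0<\epsilon\leq\frac1{100}$ and $n\geq\epsilon^{-3}\log M$, there is an $n$-player two-action game with $M$ outcomes in which every $\epsilon$-Nash equilibrium $x$ has
\[
\imp(x)\geq c\epsilon^{-2}\log M.
\]
For $M=3$ this game is anonymous.
\end{enumerate}
\end{thm}

Both lower bounds extend to every $k\geq2$ by duplicating an action. Hence, for fixed $\epsilon\leq\frac1{10}$ and $\alpha<1$, and for $k\leq n$ and $3\leq M\leq2^{n^\alpha}$, the number of randomisers needed in the worst case is
\[
\Theta(\log M\,\log n).
\]
We do not determine its dependence on $\epsilon$, for which our bounds give $\epsilon^{-2}$ and $\epsilon^{-4}$.

Let $\epsilon^*(n,k,M)$ be the infimum of those $\epsilon$ for which every $n$-player $k$-action game with $M$ outcomes has an $\epsilon$-Nash equilibrium of impurity at most $\epsilon n$.

\begin{cor}\label{cor:rate}
If $M\geq3$ and $n\geq10^6\log M$, then
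\[
c\left(\frac{\log M}{n}\right)^{1/3}\leq\epsilon^*(n,k,M)\leq C\left(\frac{\log M}{n}\log\left(e+\frac{nk}{\log M}\right)\right)^{1/3}.
\]
For $M=3$ the lower bound holds already for anonymous games. For fixed $k$ and any sequence $M_n\geq 3$, we have $\epsilon^*(n,k,M_n)\to0$ if and only if $\log M_n=o(n)$.
\end{cor}

The Lipschitz constant $\lambda(g)$ is the largest change in a player's payoff that one opponent can cause by changing his action. Azrieli and Shmaya~\cite[Theorem 2.5]{as} proved that a pure $\epsilon$-Nash equilibrium exists when $\lambda(g)\leq\epsilon/\sqrt{8n\log(2nk)}$.

\begin{thm}\label{thm:lipschitz}
Let $m\geq1$ and $\epsilon\in(0,1)$. An $n$-player $k$-action game of capacity at most $m$ has a pure $\epsilon$-Nash equilibrium whenever
\[
\lambda(g)\leq\frac{c\,\epsilon^2}{\sqrt m\,\log(nk)}.
\]
\end{thm}

The power of $m$ cannot be lowered. Indeed, by \cite[Theorem 2.8]{as} there are two-action games with $\lambda(g)=\mathcal O(n^{-1/2})$ and no pure $\frac16$-Nash equilibrium, and every two-action game has capacity at most $n$.

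\section{Preliminaries}
For $f\colon\Omega\to\R$ and $\nu\in\R^\Omega$ we write $f(\nu)=\sum_\omega\nu(\omega)f(\omega)$.

\subsection{Pivotal actions}
Fix a representation with $D(\pi(a)\|\rho)\leq m$ for all $a$. Let $\mu(x)=E_{a\sim x}[\pi(a)]$ be the distribution of the outcome under $x$. Then
\begin{equation}\label{eq:payoff}
g_i(b,x_{-i})=u_i\left(b,\mu(b,x_{-i})\right).
\end{equation}
The next lemma is a standard information-theoretic form of the principle of~\cite{ans}.

\begin{lem}\label{lem:pivotal}
For every mixed profile $x$, we have $D(\mu(x)\|\rho)\leq m$ and
\[
\sum_{i,b}x_i(b)\,d_{TV}\left(\mu(b,x_{-i}),\mu(x)\right)^2\leq\frac m2.
\]
\end{lem}
\begin{proof}
Draw $a\sim x$ and then $\omega\sim\pi(a)$. The mutual information satisfies
\[
I(a;\omega)+D(\mu(x)\|\rho)=E\left[D(\pi(a)\|\rho)\right]\leq m,
\]
and both terms on the left are non-negative. Since $a_1,\ldots,a_n$ are independent,
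\[
\sum_{i,b}x_i(b)D\left(\mu(b,x_{-i})\|\mu(x)\right)=\sum_iI(a_i;\omega)\leq I(a;\omega).
\]
Now apply Pinsker's inequality, $D\geq2d_{TV}^2$.
\end{proof}

\subsection{Sampling}
The following is Hoeffding's inequality for multi-sample $U$-statistics \cite[Section 5]{hoeffding}. An inequality of this kind was applied to equilibria in \cite{bbp}.

\begin{lem}\label{lem:sampling}
Let $a^1,\ldots,a^t$ be independent samples from a mixed profile $x$, and let $\hat x_i$ be the empirical distribution of $a_i^1,\ldots,a_i^t$. For every $h\colon[k]^n\to[0,1]$, extended multilinearly, and every $\gamma>0$,
\[
P\left(|h(\hat x)-h(x)|>\gamma\right)\leq2e^{-2t\gamma^2}.
\]
\end{lem}
\begin{proof}
Read superscripts modulo $t$. For $r\in[t]^n$ let
\[
A_r=\frac1t\sum_{s=1}^th(a_1^{s+r_1},\ldots,a_n^{s+r_n}).
\]
This is an average of $t$ independent $[0,1]$-valued variables with mean $h(x)$, so $E[e^{\theta(A_r-h(x))}]\leq e^{\theta^2/(8t)}$ for every real $\theta$. The average of $A_r$ over $r$ is $h(\hat x)$. By Jensen's inequality $h(\hat x)$ obeys the same bound, and Markov's inequality with $\theta=\pm4t\gamma$ gives the claim.
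\end{proof}

\subsection{Superlevel sets}
All chains and homology groups have coefficients in $\mathbb Z/2$. We use the basic theorem of Morse theory \cite[Section 3]{milnor}. Suppose that a smooth function on a manifold has compact sublevel sets and only non-degenerate critical points. Then the sublevel set of a regular value is homotopy equivalent to a CW complex with one $j$-cell for each critical point of index $j$ that it contains.

\begin{lem}\label{lem:morse}
Let $O$ be a bounded open subset of a Euclidean space, and let $G\colon O\to\R$ be smooth, with $\{G\geq t\}$ compact for every $t$. If the Hessian of $G$ has at most $d$ positive eigenvalues at every point, then $H_j(\{G>0\})=0$ for every $j>d$.
\end{lem}
\begin{proof}
A $j$-cycle in $\{G>0\}$ has compact support, so it lies in $\{G\geq3\gamma\}$ for some $\gamma>0$. By Sard's theorem applied to $\nabla G$, there is a linear function $p$, with $|p|\leq\gamma$ on $O$, such that $G+p$ has only non-degenerate critical points. Let $t\in(\gamma,2\gamma)$ be a regular value of $G+p$. The compact set $Z=\{G+p\geq t\}$ contains the cycle and is contained in $\{G>0\}$. Every critical point of $-(G+p)$ has index at most $d$. Hence $H_j(Z)=0$, and the cycle is a boundary.
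\end{proof}

\subsection{Brouwer's theorem for chain maps}
Let $Q\subset\R^N$ be a convex polytope of positive dimension. Faces are non-empty, and $Q$ is one of them. For a face $\tau$, define
\[
U_\tau=\left\{w\in\R^N:\text{some point of $\tau$ does not maximise $\langle w,\cdot\rangle$ over $Q$}\right\}.
\]
The complement of $U_\tau$ is a closed convex cone, and $\tau\subset\tau'$ implies $U_\tau\subset U_{\tau'}$.

A \emph{chain map on $Q$} assigns to each face $\tau$ a singular chain $\phi(\tau)$ of dimension $\dim\tau$ in some space. It must send vertices to single points, and $\partial\phi(\tau)$ must be the sum of $\phi$ over the facets of $\tau$. Barycentric subdivision gives a chain map $\sd$ with $\sd(\tau)$ supported in $\tau$.

\begin{lem}\label{lem:brouwer}
\begin{enumerate}[(a)]
\item $H_j(\R^N,U_\tau)=0$ whenever $j\neq\dim\tau$.
\item There is no chain map $\phi$ on $Q$ such that $\phi(\tau)$ is supported in $U_\tau$ for every face $\tau$.
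\end{enumerate}
\end{lem}
\begin{proof}
Let $\tau$ be a proper face, and choose $w_0$ whose set of maximisers is $\tau$. Then $w_0\notin U_\tau$ and $-w_0\in U_\tau$. If $(1-t)w-tw_0\notin U_\tau$ for some $t\in[0,1)$, then adding $tw_0$ shows that $w\notin U_\tau$. Thus $U_\tau$ is star-shaped about $-w_0$, and so it is contractible. Next, $U_Q=\R^N\setminus V^\perp$, where $V$ is the linear space parallel to $Q$. So $U_Q$ is homotopy equivalent to a sphere of dimension $\dim Q-1$. This proves (a).

For (b), fix $q_0$ in the relative interior of $Q$ and put $\psi(q)=q_0-q$. The map $\psi\colon\partial Q\to U_Q$ is a homotopy equivalence. It sends each proper face $\tau$ into $U_\tau$, because $\langle\psi(q),q_0\rangle>\langle\psi(q),q\rangle$ for $q\neq q_0$. Suppose that $\phi$ exists. On the proper faces, both $\phi$ and $\psi_\#\circ\sd$ are carried by the increasing family of contractible sets $U_\tau$. By the acyclic carrier theorem \cite[Section 13]{munkres}, they are chain homotopic in $U_Q$. The sum of $\phi$ over the facets of $Q$ is therefore non-zero in the reduced homology of $U_Q$. But this sum is $\partial\phi(Q)$, and $\phi(Q)$ is supported in $U_Q$, a contradiction.
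\end{proof}

\section{Proofs}
All our upper bounds rest on the following fixed point theorem. The coordinate $y_j$ should be read as a prediction of whether $f_j$ has positive expectation. We ask that almost all predictions be both definite and approximately correct, although they influence the distribution that they predict.

\begin{prop}\label{prop:fixed}
Let $m,\ell\geq1$ and $\eta\in(0,1)$. Let $\rho\in\Delta(\Omega)$ have full support, and let $f_1,\ldots,f_L\colon\Omega\to[-1,1]$. Let $X\subset\R^N$ be a convex polytope of positive dimension, and let
\[
\mu\colon X\to\Delta(\Omega),\qquad v\colon[0,1]^L\times X\to\R^N
\]
be continuous, with $D(\mu(x)\|\rho)\leq m$ for all $x$. Then there is $(y,x)\in[0,1]^L\times X$ such that:
\begin{enumerate}[(i)]
\item $x$ maximises $\langle v(y,x),\cdot\rangle$ over $X$;
\item $y_j\in\{0,1\}$ for all but at most $3m\ell/\eta^2$ indices $j$;
\item for all but at most $2Le^{-\ell}$ indices $j$,
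\begin{equation}\label{eq:correct}
f_j(\mu(x))>3\eta\ \Rightarrow\ y_j=1,\qquad f_j(\mu(x))<-3\eta\ \Rightarrow\ y_j=0.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
To each face of the cube we attach a set of distributions that refute its predictions, and we show that these sets have no homology in high dimensions. If the proposition failed, this would let us extend a refutation from the low-dimensional faces to all faces, contrary to Lemma~\ref{lem:brouwer}.

\medskip\noindent\emph{Step 1: the refuting sets.}
Let $O$ be the relative interior of $\Delta(\Omega)$. For $\nu\in O$, define
\[
R(\nu)=D(\nu\|\rho)+\frac{D(\rho\|\nu)}{\log(2/\eta)}.
\]
This function is smooth and non-negative, and it tends to infinity at the relative boundary of $O$. Its second term is convex, so its second derivative in a direction $\xi$ is at least that of the first term, namely $\sum_\omega\xi(\omega)^2/\nu(\omega)$.

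Put $\tilde\mu(x)=(1-\frac\eta2)\mu(x)+\frac\eta2\rho\in O$. By convexity $D(\tilde\mu(x)\|\rho)\leq m$, and $\tilde\mu(x)\geq\frac\eta2\rho$ gives $D(\rho\|\tilde\mu(x))\leq\log(2/\eta)$. Thus
\begin{equation}\label{eq:tilde}
R(\tilde\mu(x))\leq2m,\qquad|f_j(\tilde\mu(x))-f_j(\mu(x))|\leq\eta.
\end{equation}

For a face $\sigma$ of $[0,1]^L$, let $T_\sigma$ be the list that contains $f_j$ for every $j$ such that $y_j$ is not identically $1$ on $\sigma$, and $-f_j$ for every $j$ such that $y_j$ is not identically $0$ on $\sigma$. It has between $L$ and $2L$ entries. Let $\beta=\ell/\eta$, and define
\[
G_\sigma(\nu)=\frac1\beta\log\left(\frac1{2L}\sum_{h\in T_\sigma}e^{\beta h(\nu)}\right)-\frac\eta{2m}R(\nu),\qquad Y_\sigma=\{\nu\in O:G_\sigma(\nu)>0\}.
\]
A larger face has a larger list, so $Y_\sigma$ increases with $\sigma$. If $\nu\in Y_\sigma$, then $h(\nu)>0$ for some $h\in T_\sigma$. With $U_\sigma$ defined with respect to the cube, this gives
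\begin{equation}\label{eq:refute}
\nu\in Y_\sigma\ \Rightarrow\ \left(f_1(\nu),\ldots,f_L(\nu)\right)\in U_\sigma.
\end{equation}

\medskip\noindent\emph{Step 2: their homology.}
Fix $\nu\in O$, and let $q$ be the probability vector on $T_\sigma$ with $q_h$ proportional to $e^{\beta h(\nu)}$. The second derivative of the first term of $G_\sigma$ in a direction $\xi$ is $\beta\operatorname{Var}_{h\sim q}[h(\xi)]$. Substitute $\xi(\omega)=\sqrt{\nu(\omega)}\,\zeta(\omega)$. The second derivative of $G_\sigma$ is then at most
\[
B(\zeta)-\frac\eta{2m}\|\zeta\|_2^2,\qquad\text{where}\quad B(\zeta)=\beta\sum_{h\in T_\sigma}q_h\left\langle\sqrt\nu\,h,\zeta\right\rangle^2.
\]
The quadratic form $B$ is positive semidefinite on $\R^\Omega$, with trace
\[
\beta\sum_hq_h\sum_\omega\nu(\omega)h(\omega)^2\leq\beta.
\]
Suppose that the Hessian of $G_\sigma$ is positive definite on a subspace of dimension $s$. Summing $B$ over an orthonormal basis of the corresponding space of vectors $\zeta$ gives $s\eta/(2m)\leq\beta$. So the Hessian has at most $2m\ell/\eta^2$ positive eigenvalues.

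Let $d=\lfloor2m\ell/\eta^2\rfloor+1\leq3m\ell/\eta^2$. The first term of $G_\sigma$ is bounded, so the sets $\{G_\sigma\geq t\}$ are compact. By Lemma~\ref{lem:morse}, $H_j(Y_\sigma)=0$ for $j\geq d$. Since $O$ is contractible,
\begin{equation}\label{eq:vanish}
H_j(O,Y_\sigma)=0\quad\text{for every }j>d.
\end{equation}

The faces of the polytope $Q=[0,1]^L\times X$ are the products $\sigma\times\tau$ of faces of the factors. With $U_\tau$ defined with respect to $X$, put
\[
W_{\sigma\times\tau}=(Y_\sigma\times\R^N)\cup(O\times U_\tau).
\]
These sets increase with the face. Let $j=\dim\sigma+\dim\tau$. Since $Y_\sigma$ and $U_\tau$ are open, the K\"unneth formula for pairs applies, and by Lemma~\ref{lem:brouwer}(a) it reads
\[
H_j(O\times\R^N,W_{\sigma\times\tau})\cong H_{\dim\sigma}(O,Y_\sigma)\otimes H_{\dim\tau}(\R^N,U_\tau).
\]
As $O\times\R^N$ is contractible, \eqref{eq:vanish} yields
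\begin{equation}\label{eq:fill}
H_{\dim(\sigma\times\tau)-1}(W_{\sigma\times\tau})=0\quad\text{whenever }\dim\sigma>d.
\end{equation}

\medskip\noindent\emph{Step 3: the fixed point.}
Let $F(y,x)=(\tilde\mu(x),v(y,x))$. We claim that there are a face $\sigma\times\tau$ with $\dim\sigma\leq d$ and a point $(y,x)\in\sigma\times\tau$ such that $F(y,x)\notin W_{\sigma\times\tau}$.

Suppose not. The faces with $\dim\sigma\leq d$ form a subcomplex that contains all vertices of $Q$. On this subcomplex set $\phi=F_\#\circ\sd$, so that $\phi(\sigma\times\tau)$ is supported in $W_{\sigma\times\tau}$. We extend $\phi$ to the other faces in order of increasing dimension, keeping this property. When a face $\sigma\times\tau$ is reached, the sum of $\phi$ over its facets is a cycle in $W_{\sigma\times\tau}$. By \eqref{eq:fill} it bounds a chain in $W_{\sigma\times\tau}$, which we take to be $\phi(\sigma\times\tau)$.

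A point of $Q$ maximises a linear function exactly when its two components maximise the two corresponding parts. So, by \eqref{eq:refute}, the map $(\nu,w)\mapsto(f_1(\nu),\ldots,f_L(\nu),w)$ sends $W_{\sigma\times\tau}$ into the set $U_{\sigma\times\tau}$ defined with respect to $Q$. Composing $\phi$ with this map contradicts Lemma~\ref{lem:brouwer}(b). The claim follows.

Take $\sigma$, $\tau$ and $(y,x)$ as in the claim. Since $v(y,x)\notin U_\tau$, we have (i). Since $\dim\sigma\leq d$, we have (ii). Finally, $\tilde\mu(x)\notin Y_\sigma$ and \eqref{eq:tilde} give
\[
\sum_{h\in T_\sigma}e^{\beta h(\tilde\mu(x))}\leq2Le^{\beta\eta}=2Le^\ell.
\]
Hence at most $2Le^{-\ell}$ entries of $T_\sigma$ satisfy $h(\tilde\mu(x))>2\eta$. Every index that violates \eqref{eq:correct} contributes such an entry, again by \eqref{eq:tilde}. This proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:impurity}}
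The theorem follows from the next lemma, since each player in $J$ contributes at most $1$ to the impurity.

\begin{lem}\label{lem:structure}
Let $g$ have capacity at most $m$, where $m\geq1$, and let $\epsilon\in(0,1)$. Put $s=\lceil10/\epsilon\rceil$ and $\ell=\log(e+nk/m)$. There are a well-supported $\epsilon$-Nash equilibrium $x$, a set $J\subset[n]$, and a pure profile $a^*$ such that
\[
|J|\leq5m\ell s^2,\qquad\sum_{i\notin J}\left(1-x_i(a_i^*)\right)\leq\frac{ms^2}2.
\]
\end{lem}
\begin{proof}
Let $\eta=1/s$ and $X=\Delta([k])^n\subset\R^{nk}$, and let $\mu(x)$ be the distribution of the outcome. We use the $L=nks$ functions
\[
f_{i,b,t}(\omega)=u_i(b,\omega)-t\eta,\qquad i\in[n],\ b\in[k],\ t\in[s].
\]
Given $y\in[0,1]^L$, the forecast for action $b$ of player $i$ is
\[
w_{i,b}(y)=\eta\left(\frac{b-1}k+\sum_{t=1}^sy_{i,b,t}\right).
\]
Let $v_{i,b}(y,x)$ be the point nearest to $w_{i,b}(y)$ in the interval
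\[
\left[g_i(b,x_{-i})-5\eta,\ g_i(b,x_{-i})+5\eta\right].
\]
The map $v$ is continuous, and $D(\mu(x)\|\rho)\leq m$ by Lemma~\ref{lem:pivotal}. Let $(y,x)$ be given by Proposition~\ref{prop:fixed}.

By (i), every action in the support of $x_i$ maximises $v_{i,b}(y,x)$ over $b$. These numbers are within $5\eta$ of the true payoffs, and $10\eta\leq\epsilon$. So $x$ is a well-supported $\epsilon$-Nash equilibrium.

Let $J$ be the set of players $i$ for whom some index $(i,b,t)$ is an exception in (ii) or in (iii). Then
\[
|J|\leq3m\ell s^2+2nks\,e^{-\ell}\leq3m\ell s^2+2ms\leq5m\ell s^2.
\]

Fix $i\notin J$ and $b\in[k]$, and let $p=u_i(b,\mu(x))$. By \eqref{eq:correct}, $y_{i,b,t}=1$ when $t<ps-3$, and $y_{i,b,t}=0$ when $t>ps+3$. Therefore $ps-4\leq\sum_ty_{i,b,t}\leq ps+3$, and $|w_{i,b}(y)-p|\leq4\eta$.

Call $b$ \emph{pivotal} for $i$ if $d_{TV}(\mu(b,x_{-i}),\mu(x))>\eta$. If $b$ is not pivotal, then $|g_i(b,x_{-i})-p|\leq\eta$ by \eqref{eq:payoff}, and hence $v_{i,b}(y,x)=w_{i,b}(y)$. The forecasts $w_{i,1}(y),\ldots,w_{i,k}(y)$ are distinct, because all the $y_{i,b,t}$ are integers. So the support of $x_i$ contains at most one action that is not pivotal. Let $a_i^*$ be that action. If there is none, or if $i\in J$, choose $a_i^*$ arbitrarily. By Lemma~\ref{lem:pivotal},
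\[
\sum_{i\notin J}\left(1-x_i(a^*_i)\right)\leq\sum_i\ \sum_{b\text{ pivotal for }i}x_i(b)\leq\frac m{2\eta^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Apply Lemma~\ref{lem:structure} with $\epsilon/2$, so that $s=\lceil20/\epsilon\rceil$. Let $t=\lceil8\epsilon^{-2}\log(8nk)\rceil$, and draw $\hat x$ as in Lemma~\ref{lem:sampling}. By that lemma and a union bound, with probability at least $3/4$,
\[
|g_i(b,\hat x_{-i})-g_i(b,x_{-i})|\leq\epsilon/4\quad\text{for all $i$ and $b$}.
\]
The support of $\hat x_i$ is contained in that of $x_i$, so on this event $\hat x$ is a well-supported $\epsilon$-Nash equilibrium.

A player $i\notin J$ can randomise in $\hat x$ only if one of her $t$ samples differs from $a_i^*$. The expected number of such players is at most $tms^2/2$. By Markov's inequality, there are at most $tms^2$ of them with probability at least $1/2$. Some realisation lies in both events, and it satisfies
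\[
\ran(\hat x)\leq5m\ell s^2+tms^2\leq C\epsilon^{-4}m\log(nk).
\]

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $t=\lfloor\log_3M\rfloor$, so that $c\log M\leq t\leq\log M$. Split the players into $t$ blocks of at least $\lfloor n/t\rfloor$ players each, and let every block play a separate game with three outcomes. The combined game has $M$ outcomes. An $\epsilon$-Nash equilibrium of it restricts to one in each block, and both $\ran$ and $\imp$ add over the blocks. We describe a suitable block for each part.

\begin{lem}\label{lem:election}
For every sufficiently large $N$ there is an $N$-player two-action game, with three outcomes and a deterministic outcome rule, in which every $\frac1{10}$-Nash equilibrium has at least $\frac14\log_2N$ randomisers.
\end{lem}
\begin{proof}
Colour $\lfloor N/2\rfloor$ players red and the rest blue, and let $s=\lfloor\frac12\log_2N\rfloor$. There is a tournament on the players in which, for every set of at most $s$ players and each colour, some player of that colour outside the set beats all its members. Indeed, as in Erd\H os~\cite{erdos}, a uniformly random tournament fails with probability at most
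\[
2N^s(1-2^{-s})^{\lfloor N/2\rfloor-s}\to0.
\]

Each player either enters an election or stays out. An entrant wins if she beats all other entrants. The outcome is the colour of the winner, or `none' if there is no winner. A player receives $\frac34$ if the outcome is her colour, and a further $\frac14$ if she stays out.

Consider a $\frac1{10}$-Nash equilibrium. Take a player who enters with probability $1$ and wins with probability $p$. Her withdrawal does not unseat any other winner, so it gains her at least $\frac14-\frac34p$. Hence $p\geq\frac15$, and there are at most five such players.

Suppose that at most $s-5$ players randomise. Then at most $s$ players enter with positive probability. One of the colours is the outcome with probability at most $\frac12$. Some player of that colour never enters, and beats all possible entrants. By entering she gains at least $\frac38-\frac14>\frac1{10}$, a contradiction. So at least $s-4\geq\frac14\log_2N$ players randomise.
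\end{proof}

This gives part (a) when $n/t$ exceeds a sufficiently large constant. Otherwise $\log(e+n/\log M)$ is bounded. In that case we use $\min\{t,\lfloor n/2\rfloor\}\geq c\log M$ copies of matching pennies, and give the remaining players constant payoffs. Each copy has two outcomes and needs a randomiser.

Part (b) follows from the next lemma, since $n/t\geq\epsilon^{-3}$. The game is a variant of the parity example of \cite{pss}, with a slowly rotating phase in place of parity.

\begin{lem}\label{lem:phase}
Let $0<\epsilon\leq\frac1{100}$ and $N\geq\lfloor\epsilon^{-3}\rfloor$. There is an $N$-player two-action anonymous game with three outcomes in which every $\epsilon$-Nash equilibrium has impurity at least $(100\epsilon)^{-2}$.
\end{lem}
\begin{proof}
Let $\theta=100\epsilon\leq1$. The actions are $0$ and $1$, and $Z$ is the number of players who choose $1$. The outcome $\omega$ is a complex cube root of unity, drawn with probabilities $\frac13(1+\operatorname{Re}(\bar\omega e^{\ii\theta Z}))$. Thus $E[\omega\mid Z]=\frac12e^{\ii\theta Z}$.

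Each player $j$ has a type $\tau_j$, which is a multiple of $\theta/4$ in $[0,2\pi)$. We give each type to at least $4\theta^{-2}$ players. This is possible because $\lceil8\pi/\theta\rceil\lceil4\theta^{-2}\rceil\leq135\theta^{-3}\leq N$. The utilities are
\[
u_j(0,\omega)=\tfrac12,\qquad u_j(1,\omega)=\tfrac12+\tfrac12\operatorname{Im}\left(\omega e^{-\ii(\tau_j+\theta)}\right).
\]

Suppose that $x$ is an $\epsilon$-Nash equilibrium with $\imp(x)<\theta^{-2}$. Write $p_j=x_j(1)$, $z_j=1-p_j+p_je^{\ii\theta}$ and $z=\prod_jz_j=E[e^{\ii\theta Z}]$. Since $\operatorname{Var}[Z]\leq\imp(x)$,
\[
|z|\geq E\left[\cos(\theta(Z-E[Z]))\right]\geq1-\tfrac12\theta^2\operatorname{Var}[Z]\geq\tfrac12.
\]
In particular $|z/z_j|\geq\frac12$. The advantage of action $1$ over action $0$ for player $j$ is
\[
A_j=\tfrac14\,|z/z_j|\,\sin(\arg z-\tau_j-\arg z_j).
\]
Here $\arg z_j=\frac\theta2+\arctan\left((2p_j-1)\tan\frac\theta2\right)$. By the concavity of $\arctan$ on $[0,\infty)$, this angle lies in $[0,\frac\theta4]$ if $p_j\leq\frac14$, and in $[\frac{3\theta}4,\theta]$ if $p_j\geq\frac34$.

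Choose a type $\tau$ with $\arg z-\tau\in[\frac{3\theta}8,\frac{5\theta}8]$ modulo $2\pi$, and let $j$ be a player of that type. If $p_j\leq\frac14$, then $A_j\geq\frac18\sin\frac\theta8\geq\frac\theta{72}$, so switching to action $1$ gains her at least $\frac\theta{96}>\epsilon$. If $p_j\geq\frac34$, then $A_j\leq-\frac\theta{72}$, and the same holds for switching to action $0$. Hence $\frac14<p_j<\frac34$ for all players of type $\tau$. They alone contribute at least $\theta^{-2}$ to the impurity, a contradiction.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}
For the upper bound, take $m=\log M$ in Theorem~\ref{thm:impurity}, and choose $\epsilon$ so that the bound there equals $\epsilon n$. If this gives $\epsilon\geq1$, any pure profile will do.

For the lower bound, apply Theorem~\ref{thm:lower}(b) with $\epsilon_0=(\log M/n)^{1/3}\leq\frac1{100}$, assuming, as we may, that $c\leq1$. In the resulting game every $\epsilon_0$-Nash equilibrium has impurity at least $c\epsilon_0n$. So $\epsilon^*\geq c\epsilon_0$.

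The last assertion follows from the two bounds, since $\epsilon^*$ is non-decreasing in $M$ and $r\log(e+k/r)\to0$ as $r\to0$.

\subsection{Proof of Theorem~\ref{thm:lipschitz}}
We follow the self-purification argument of \cite{kalai,as}, starting from an equilibrium of small impurity. Write $\lambda=\lambda(g)$, which we may assume to be positive. By Theorem~\ref{thm:impurity}, there is a well-supported $\frac\epsilon2$-Nash equilibrium $x$ with $\imp(x)\leq C\epsilon^{-2}m\log(nk)$.

Draw $a\sim x$, fix $i$ and $b$, and reveal the actions one at a time. The $j$th increment of the Doob martingale of $g_i(b,a_{-i})$ is at most $\lambda$ in absolute value. Its conditional variance is at most $\lambda^2(1-\max_{b'}x_j(b'))$, as one sees by comparing with its value at the most likely action of player $j$. Freedman's inequality~\cite{freedman} gives
\[
P\left(|g_i(b,a_{-i})-g_i(b,x_{-i})|>\frac\epsilon4\right)\leq2\exp\left(-\frac{(\epsilon/4)^2}{2\left(\lambda^2\imp(x)+\lambda\epsilon/4\right)}\right).
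\]
By the hypothesis on $\lambda$, we have $\lambda^2\imp(x)+\lambda\epsilon/4\leq(Cc^2+c)\epsilon^2/\log(nk)$. For small enough $c$, the probability is therefore at most $2(nk)^{-2}<(nk)^{-1}$. So some $a$ in the support of $x$ avoids all $nk$ of these events. For this $a$, and all $i$ and $b$,
\[
g_i(a)\geq g_i(a_i,x_{-i})-\tfrac\epsilon4\geq g_i(b,x_{-i})-\tfrac{3\epsilon}4\geq g_i(b,a_{-i})-\epsilon.
\]

\begin{thebibliography}{99}
\bibitem{ans} N.~I. Al-Najjar and R.~Smorodinsky. Pivotal players and the characterization of influence. \emph{J. Econom. Theory}, 92:318--342, 2000.
\bibitem{af} A.~Andreotti and T.~Frankel. The Lefschetz theorem on hyperplane sections. \emph{Ann. of Math.}, 69:713--717, 1959.
\bibitem{as} Y.~Azrieli and E.~Shmaya. Lipschitz games. \emph{Math. Oper. Res.}, 38:350--357, 2013. Theorem numbers refer to arXiv:1107.1520.
\bibitem{bbp} Y.~Babichenko, S.~Barman, and R.~Peretz. Empirical distribution of equilibrium play and its testing application. \emph{Math. Oper. Res.}, 42:15--29, 2017.
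\bibitem{cds} Y.~Cheng, I.~Diakonikolas, and A.~Stewart. Playing anonymous games using simple strategies. In \emph{SODA}, 2017. arXiv:1608.07336.
\bibitem{ckrw} R.~Cummings, M.~Kearns, A.~Roth, and Z.~S. Wu. Privacy and truthful equilibrium selection for aggregative games. In \emph{WINE}, 2015. arXiv:1407.7740.
\bibitem{daskalakis} C.~Daskalakis. An efficient PTAS for two-strategy anonymous games. In \emph{WINE}, 2008. arXiv:0812.2277.
\bibitem{dp} C.~Daskalakis and C.~H. Papadimitriou. Approximate Nash equilibria in anonymous games. \emph{J. Econom. Theory}, 156:207--245, 2015.
\bibitem{erdos} P.~Erd\H os. On a problem in graph theory. \emph{Math. Gazette}, 47:220--223, 1963.
\bibitem{freedman} D.~A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 3:100--118, 1975.
\bibitem{gt} P.~W. Goldberg and S.~Turchetta. Query complexity of approximate equilibria in anonymous games. \emph{J. Comput. System Sci.}, 90:80--98, 2017.
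\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem{kalai} E.~Kalai. Large robust games. \emph{Econometrica}, 72:1631--1665, 2004.
\bibitem{kalai-meshulam} G.~Kalai and R.~Meshulam. A topological colorful Helly theorem. \emph{Adv. Math.}, 191:305--311, 2005.
\bibitem{km} M.~Kearns and Y.~Mansour. Efficient Nash computation in large population games with bounded influence. In \emph{UAI}, 2002. arXiv:1301.0577.
\bibitem{milnor} J.~Milnor. \emph{Morse Theory}. Princeton University Press, 1963.
\bibitem{munkres} J.~R. Munkres. \emph{Elements of Algebraic Topology}. Addison-Wesley, 1984.
\bibitem{pss} R.~Peretz, A.~Schreiber, and E.~Schulte-Geers. The Lipschitz constant of perturbed anonymous games. arXiv:2004.14741, 2020.
\bibitem{rashid} S.~Rashid. Equilibrium points of non-atomic games: asymptotic results. \emph{Econom. Lett.}, 12:7--10, 1983.
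\bibitem{schmeidler} D.~Schmeidler. Equilibrium points of nonatomic games. \emph{J. Statist. Phys.}, 7:295--300, 1973.
\bibitem{zhang} G.~Zhang. Sharp logarithmic-product bounds for list replicability of sign matrices. arXiv:2611.10408, 2026.
\end{thebibliography}
\end{document}
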